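\documentclass[10pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Bases with moving centers in Gaussian Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Gaussian RKHS has an orthonormal basis attached to each center $c\in\R^n$ \cite{Minh2012}. We ask when functions drawn from different members of this family still form a basis. If those of degree $k$ are centered at $c_k$, we obtain a Riesz basis, with bounds independent of $n$, whenever the balls of radius $\frac{\sigma}{2}\sqrt{2k+1}$ about the $c_k$ are uniformly nested. The centers may thus escape to infinity, subject to a speed limit which we show to be sharp. If every function has its own center, the best stability constant valid in all dimensions is $\log 2$.
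\end{abstract}

\maketitle

\section{Main Results}

\begin{notation}
Throughout, $X\subset\R^n$ has non-empty interior, and $\HK$ is the real RKHS on $X$ with kernel $K(x,t)=\exp(-\|x-t\|^2/\sigma^2)$. For $\alpha\in(\N\cup\{0\})^n$ and $c\in\R^n$ we put, in the usual multi-index notation,
\[
\phi_{\alpha,c}(x)=\sqrt{\frac{(2/\sigma^2)^{|\alpha|}}{\alpha!}}\;e^{-\frac{\|x-c\|^2}{\sigma^2}}(x-c)^{\alpha},
\qquad r_k=\frac{\sigma}{2}\sqrt{2k+1}.
\]
For each fixed $c$, $\{\phi_{\alpha,c}\}_\alpha$ is an orthonormal basis of $\HK$ \cite[Theorem 1]{Minh2012}. A family $\{f_\alpha\}$ is a Riesz basis with bounds $A,B>0$ if its span is dense and
\begin{equation}\label{eq:riesz}
A\sum w_\alpha^2\le\Big\|\sum w_\alpha f_\alpha\Big\|_K^2\le B\sum w_\alpha^2
\end{equation}
for all finite sums. It is a Bessel sequence if the upper inequality holds, or equivalently if $\sum\la f,f_\alpha\ra_K^2\le B\|f\|_K^2$ for all $f$.
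\end{notation}

\begin{theorem}\label{thm:nested}
Let $0\le\eps<1$, and let $c_0,c_1,\ldots\in\R^n$ satisfy
\begin{equation}\label{eq:nested}
\|c_{k+1}-c_k\|\le\eps\,(r_{k+1}-r_k),\qquad k\ge0.
\end{equation}
Then $\{\phi_{\alpha,c_k}\}_{|\alpha|=k,\,k\ge0}$ is a Riesz basis of $\HK$, with bounds that depend only on $\eps$.
\end{theorem}

\begin{remark}
The function $\sum_{|\alpha|=k}\phi_{\alpha,c}(x)^2$ is largest near the sphere $\|x-c\|=r_k$. For $\eps=1$, condition (\ref{eq:nested}) says exactly that each ball $B(c_k,r_k)$ is contained in the next one. The steps $c_{k+1}-c_k$ may point in arbitrary directions, and the centers need not lie in $X$.
\end{remark}

If we think of $c_k$ as the position of a moving center at time $r_k$, then (\ref{eq:nested}) bounds its speed by $\eps$. The speed limit $1$ is exact along every sufficiently regular path.

\begin{theorem}\label{thm:speed}
Let $\gamma:[0,\infty)\to\R^n$ have a bounded, uniformly continuous derivative, and let $c_k=\gamma(r_k)$. The following are equivalent.
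\begin{itemize}
\item[(a)] $\limsup_{s\to\infty}\|\gamma'(s)\|<1$.
\item[(b)] The family $\{\phi_{\alpha,c_k}\}_{|\alpha|=k,\,k\ge0}$ can be made a Riesz basis of $\HK$ by changing finitely many $c_k$.
\item[(c)] This family is a Bessel sequence.
\end{itemize}
\end{theorem}

Let us note two consequences. The first is immediate, and shows that Theorem \ref{thm:nested} is false for $\eps=1$.

\begin{corollary}
Let $v\in\R^n$. Then $\{\phi_{\alpha,r_kv}\}_{|\alpha|=k,\,k\ge0}$ is a Riesz basis of $\HK$ if and only if $\|v\|<1$.
\end{corollary}

For the second, let $\psi_\alpha$ be the orthonormal Hermite functions, with $\psi_0(y)=\pi^{-n/4}e^{-\|y\|^2/2}$. For $\sigma=2$, their generating function reads $\psi_0(y-x)=\sum_\alpha\phi_{\alpha,0}(x)\psi_\alpha(y)$. Hence $g\mapsto g*\psi_0$ is a unitary map of $L^2(\R^n)$ onto $\HK$ which sends $\psi_\alpha(\cdot-c)$ to $\phi_{\alpha,c}$. All of our theorems therefore apply to translated Hermite functions.

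\begin{corollary}
If $\|c_{k+1}-c_k\|\le\eps(\sqrt{2k+3}-\sqrt{2k+1})$ for all $k$, where $\eps<1$, then $\{\psi_\alpha(\cdot-c_{|\alpha|})\}_\alpha$ is a Riesz basis of $L^2(\R^n)$. For $n=1$, the functions $\psi_k(y-v\sqrt{2k+1})$, $k\ge0$, form a Riesz basis if and only if $|v|<1$.
\end{corollary}

The basis with $c=0$ appears in \cite{Steinwart,Minh2010}, and the whole family in \cite{Minh2012}. Its members correspond to the displaced number states of quantum optics, see \cite{Nieto}. In these works all functions in a basis share one center. Mixtures of such bases occur in multiple sampling and interpolation in the Fock space of one variable, where one takes the first $m_c$ functions at each center $c$ of a discrete set. This never gives a Riesz basis if the $m_c$ are bounded \cite{BrekkeSeip} or tend to infinity \cite{BHKM}.

Our choice of one center for each degree is closer to the Abel--Goncharov problem of recovering $f$ from the numbers $f^{(k)}(c_k)$. Conditions on the steps $|c_{k+1}-c_k|$ go back there to \cite{Goncharov}, and the related systems $z^ke^{c_kz}$ have been studied under locally uniform convergence on discs, see \cite{Haslinger}. We know of no earlier basis theorem for the systems considered here.

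For $n=1$, the curve $c\mapsto\phi_{k,c}$ has speed $\sqrt{4k+2}/\sigma$ in $\HK$ (Lemma \ref{lem:derivative}). Perturbing a fixed orthonormal basis is therefore suited to displacements of order $k^{-1/2}$, whereas Theorem \ref{thm:nested} allows displacements of order $k^{1/2}$. On the smaller scale, we can give every function its own center.

\begin{theorem}\label{thm:log2}
Let $L>0$, and consider centers $c_\alpha=(c_{\alpha,1},\ldots,c_{\alpha,n})$ such that
\begin{equation}\label{eq:log2}
\frac{2}{\sigma}\sum_{j=1}^n\sqrt{2\alpha_j+1}\;|c_{\alpha,j}|\le L\qquad\text{for all }\alpha.
\end{equation}
If $L\le\log2$, then $\{\phi_{\alpha,c_\alpha}\}_\alpha$ is a Riesz basis of $\HK$. If $L>\log2$, then there are a dimension $n$ and centers satisfying (\ref{eq:log2}) for which it is not.
\end{theorem}

For bases of exponentials, a stability theorem with the constant $\log 2$ was proved in \cite{DuffinEachus}, and in several variables in \cite{Bailey}. In one variable that constant is not optimal, since Kadec \cite{Kadec} raised it to $\pi/4$. Kadec's theorem is extended in \cite{KrishtalMiller} to the orbit of one vector under a group with bounded generator, which does not cover translations in $\HK$. In Theorem \ref{thm:log2}, by contrast, $\log2$ cannot be improved. We do not determine the best constant for a fixed $n$.

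\section{Proofs of Main Results}

After a dilation we may assume that $\sigma^2=2$. Then
\[
r_k=\sqrt{k+\tfrac12},\qquad \Delta_k:=r_{k+1}-r_k=\frac{1}{r_k+r_{k+1}},
\]
and the $\Delta_k$ decrease and are less than $1$. We extend $\phi_{\alpha,c}$ to an entire function on $\C^n$, and write $p_k(\mu)=e^{-\mu}\mu^k/k!$ for the Poisson probabilities. The multinomial theorem gives
\begin{equation}\label{eq:poisson}
\sum_{|\alpha|=k}|\phi_{\alpha,c}(z)|^2=e^{2\|\operatorname{Im}z\|^2}p_k(\|z-c\|^2),\qquad z\in\C^n.
\end{equation}

\subsection{The Flow of Energy Between Degrees}
Let $\e_1,\ldots,\e_n$ be the coordinate vectors.

\begin{lemma}\label{lem:derivative}
The map $c\mapsto\phi_{\alpha,c}\in\HK$ is continuously differentiable, with
\[
\partial_{c_j}\phi_{\alpha,c}=\sqrt{\alpha_j+1}\,\phi_{\alpha+\e_j,c}-\sqrt{\alpha_j}\,\phi_{\alpha-\e_j,c}.
\]
\end{lemma}

\begin{proof}
Each map $c\mapsto\phi_{\beta,c}$ has constant norm, and its value at each $x\in X$ is continuous in $c$. It is therefore weakly continuous, and hence continuous in norm. The formula holds at each $x$ by differentiation. Its integrated form then holds in $\HK$, because point evaluations separate the elements of $\HK$.
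\end{proof}

Let $\gamma:\R\to\R^n$ be continuous and piecewise linear, with $\|\gamma'\|\le\eps$. For $f\in\HK$ put $u_\alpha(s)=\la f,\phi_{\alpha,\gamma(s)}\ra_K$ and
\[
a_k=\Big(\sum_{|\alpha|=k}u_\alpha^2\Big)^{1/2},\qquad
F_k=2\sum_{|\alpha|=k}\sum_{j=1}^n\gamma_j'\sqrt{\alpha_j+1}\,u_\alpha u_{\alpha+\e_j},\qquad F_{-1}=0.
\]
Parseval's identity and Lemma \ref{lem:derivative} give, away from the corners of $\gamma$,
\begin{equation}\label{eq:flux}
\sum_{k=0}^\infty a_k^2=\|f\|_K^2,\qquad (a_k^2)'=F_k-F_{k-1}.
\end{equation}

\begin{lemma}\label{lem:flux}
For any numbers $m_k\ge0$,
\[
\sum_{k=0}^\infty\Delta_k\sqrt{m_km_{k+1}}\,|F_k|\le\eps\sum_{k=0}^\infty m_ka_k^2 .
\]
\end{lemma}

\begin{proof}
We have $\sum_{|\alpha|=k}\sum_j(\alpha_j+1)u_{\alpha+\e_j}^2=(k+1)a_{k+1}^2$. The Cauchy--Schwarz inequality thus gives $|F_k|\le2\eps\sqrt{k+1}\,a_ka_{k+1}$. Since $r_kr_{k+1}\le k+1$,
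\[
2\sqrt{k+1}\,\Delta_k\le\Big(\frac{k+1}{r_kr_{k+1}}\Big)^{1/2}\le\frac{k+1}{r_kr_{k+1}}.
\]
The $k$th term on the left of the asserted inequality is therefore at most
\[
\eps(k+1)\Big(\frac{m_ka_k^2}{2r_k^2}+\frac{m_{k+1}a_{k+1}^2}{2r_{k+1}^2}\Big).
\]
When we sum over $k$, the coefficient of $m_ka_k^2$ is $\eps(2k+1)/(2r_k^2)=\eps$.
\end{proof}

\subsection{One Center for Each Degree}
We will apply Lemma \ref{lem:flux} with two choices of weights. The upper bound uses an exponential weight, in the manner of \cite{CombesThomas}. The lower bound is a multiplier estimate of the kind familiar from wave equations \cite{Morawetz}, our multiplier being a regularization of $1/(s-r_k)$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:nested}}]
Let $\gamma(r_k)=c_k$, with $\gamma$ linear on each $[r_k,r_{k+1}]$ and constant on $(-\infty,r_0]$. Then $\|\gamma'\|\le\eps$. The quantity
\[
\lambda=\sqrt{1+\delta^2}\;\frac{\sinh(\delta+2\delta^2)+\delta^2}{\delta}
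\]
tends to $1$ as $\delta\to0$. Fix $\delta\in(0,1)$, depending only on $\eps$, such that $\theta:=\eps\lambda<1$.

\emph{Step 1: the upper bound.} Let $P_k$ be the orthogonal projection onto the span of $\{\phi_{\alpha,c_k}\}_{|\alpha|=k}$. Fix $k<l$ and a unit vector $f$ in the range of $P_k$. Put $\kappa=\delta r_k$ and $m_j=e^{2\kappa(r_j-r_k)}$ for $k\le j\le l$, with $m_j=1$ for $j<k$ and $m_j=m_l$ for $j>l$. For $k\le j<l$ we have $\kappa\Delta_j\le\delta$, and so
\[
m_{j+1}-m_j=2\sinh(\kappa\Delta_j)\sqrt{m_jm_{j+1}}\le2\kappa\lambda\Delta_j\sqrt{m_jm_{j+1}}.
\]
Let $Y=\sum_jm_ja_j^2=m_l+\sum_{j<l}(m_j-m_l)a_j^2$. By (\ref{eq:flux}) and Lemma \ref{lem:flux},
\[
Y'=\sum_{k\le j<l}(m_j-m_{j+1})F_j\le2\kappa\theta\,Y .
\]
Now $Y(r_k)=1$ and $Y(r_l)\ge m_l\|P_lf\|_K^2$, so that $\|P_lP_k\|\le e^{-\delta(1-\theta)r_k(r_l-r_k)}$. With $d=l-k$,
\[
r_k(r_l-r_k)=\frac{d}{1+\sqrt{1+d/r_k^2}}\ge\frac{d}{1+\sqrt{1+2d}}\ge\frac{\sqrt d}{3}.
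\]
Grouping the terms in (\ref{eq:riesz}) by degree and expanding the square, we obtain the upper inequality with $B=1+2\sum_{d\ge1}e^{-\delta(1-\theta)\sqrt d/3}$.

\emph{Step 2: the multiplier.} For $y>0$ let $g(y)=\coth y-1=e^{-y}/\sinh y$. Note that $g(y)\le1/y$ and $g(y)\le1/\sinh^2y$. Define
\[
w_k=\frac{1}{r_k+\delta^{-2}},\qquad y_k(s)=\delta|s-r_k|+\delta^2\Delta_k,\qquad g_k(s)=\sgn(s-r_k)\,g(y_k(s)),
\]
and now take
\[
h_k=w_kg_k,\qquad m_k=\frac{\delta w_k}{\sinh^2y_k}.
\]
The function $h_k$ vanishes at $\pm\infty$ and satisfies $h_k'=-m_k$ for $s\ne r_k$. At $r_k$ it jumps upward by
\begin{equation}\label{eq:jump}
\nu_k=2w_kg(\delta^2\Delta_k)\le\frac{2}{\delta^2}\cdot\frac{r_k+r_{k+1}}{r_k+\delta^{-2}}\le\frac{4}{\delta^2}.
\end{equation}
We claim that for $s\ne r_k,r_{k+1}$,
\begin{equation}\label{eq:multiplier}
|h_k-h_{k+1}|\le\lambda\Delta_k\sqrt{m_km_{k+1}}.
\end{equation}
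Write $D=\sinh y_k\sinh y_{k+1}$. Outside $[r_k,r_{k+1}]$ we have $|g_k-g_{k+1}|=\sinh|y_k-y_{k+1}|/D$. Inside it, $|g_k-g_{k+1}|\le\coth y_k+\coth y_{k+1}=\sinh(y_k+y_{k+1})/D$. In each case the argument of $\sinh$ in the numerator is at most $(\delta+2\delta^2)\Delta_k$. By convexity,
\[
|g_k-g_{k+1}|\le\Delta_k\sinh(\delta+2\delta^2)/D.
\]
Moreover $\min(|g_k|,|g_{k+1}|)\le1/D$ and $w_k-w_{k+1}=\Delta_kw_kw_{k+1}\le\delta^2\Delta_kw_k$. Thus
\begin{align*}
|h_k-h_{k+1}|&\le w_k|g_k-g_{k+1}|+(w_k-w_{k+1})\min(|g_k|,|g_{k+1}|)\\
&\le\big(\sinh(\delta+2\delta^2)+\delta^2\big)\Delta_kw_k/D.
\end{align*}
Since $\sqrt{m_km_{k+1}}=\delta\sqrt{w_kw_{k+1}}/D$ and $w_k/w_{k+1}\le1+\delta^2$, this proves (\ref{eq:multiplier}).

On $[r_k,r_{k+1}]$ both $y_k$ and $y_{k+1}$ are at most $2\delta\Delta_k$, so that $D\le\Delta_k^2\sinh^2(2\delta)$. Also $w_{k+1}/\Delta_k\ge r_{k+1}/(r_{k+1}+\delta^{-2})\ge\delta^2/2$. Hence
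\begin{equation}\label{eq:b}
\Delta_k\sqrt{m_km_{k+1}}\ge b:=\frac{\delta^3}{2\sinh^2(2\delta)}\qquad\text{on }[r_k,r_{k+1}].
\end{equation}

\emph{Step 3: the lower bound when $c_k=c_N$ for all $k\ge N$.} Let $f$ be a finite linear combination of the functions $K_x=K(x,\cdot)$, $x\in X$. Put
\[
Q=\sum_\alpha\la f,\phi_{\alpha,c_{|\alpha|}}\ra_K^2=\sum_ka_k(r_k)^2,\qquad E=\sum_k\int_\R m_ka_k^2\,ds.
\]
As $\gamma$ is bounded, (\ref{eq:poisson}) gives $a_k(s)^2\le C^{k+1}/k!$ uniformly in $s$, for some $C$. Furthermore $\int m_k=\nu_k$, $|h_k|\le\nu_k$, and $F_k=0$ outside $[r_0,r_N]$. So $E<\infty$, and the sums below converge absolutely.

Integrating $(h_ka_k^2)'$ on both sides of $r_k$ gives
\[
\int_\R m_ka_k^2\,ds=\nu_ka_k(r_k)^2+\int_\R h_k(F_k-F_{k-1})\,ds.
\]
We sum over $k$ and apply (\ref{eq:jump}), (\ref{eq:multiplier}) and Lemma \ref{lem:flux}:
\begin{equation}\label{eq:E}
E\le\frac{4}{\delta^2}Q+\int_\R\sum_k(h_k-h_{k+1})F_k\,ds\le\frac{4}{\delta^2}Q+\theta E.
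\end{equation}
Next let $S_k=\sum_{j\le k}a_j^2$, so that $S_k'=F_k$. Summation by parts gives
\[
\sum_{k\le N}a_k(r_k)^2=S_N(r_N)-\sum_{k<N}\int_{r_k}^{r_{k+1}}F_k\,ds.
\]
For $k>N$ we have $a_k(r_k)=a_k(r_N)$. Adding these terms, and then using (\ref{eq:b}), Lemma \ref{lem:flux} and (\ref{eq:E}), we find
\[
\|f\|_K^2=Q+\sum_{k<N}\int_{r_k}^{r_{k+1}}F_k\,ds\le Q+\frac{E}{b}\le\Big(1+\frac{4}{b\delta^2(1-\theta)}\Big)Q=:\frac{Q}{A}.
\]
By density and Step 1, $Q\ge A\|f\|_K^2$ for every $f\in\HK$.

The operator $f\mapsto(\la f,\phi_{\alpha,c_{|\alpha|}}\ra_K)_\alpha$ is thus injective. It differs by an operator of finite rank from the unitary operator $f\mapsto(\la f,\phi_{\alpha,c_N}\ra_K)_\alpha$, so it is invertible by the Fredholm alternative. Its adjoint then has the same lower bound, which is the lower inequality in (\ref{eq:riesz}).

\emph{Step 4: the general case.} For every $N$, the sequence $c_{\min(k,N)}$ satisfies (\ref{eq:nested}), and Step 3 applies to it with the same $A$. This gives (\ref{eq:riesz}) for all finite sums.

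It remains to prove that the span is dense. Let $\Pi_N$ be the orthogonal projection onto the closed span of $\{\phi_{\alpha,c_N}\}_{|\alpha|>N}$. If $f$ is orthogonal to all the $\phi_{\alpha,c_{|\alpha|}}$, then Step 3 gives
\[
A\|f\|_K^2\le\|\Pi_Nf\|_K^2\qquad\text{for all }N.
\]
By (\ref{eq:poisson}), $\|\Pi_NK_x\|_K^2$ is the probability that a Poisson variable with mean $\|x-c_N\|^2$ exceeds $N$. This mean is at most $(\|x-c_0\|+\eps r_N)^2=\eps^2N+O(\sqrt N)$, so the probability tends to $0$ by Chebyshev's inequality. The $K_x$ span a dense subspace, so $\Pi_N\to0$ strongly, and $f=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:speed}}]
Assume (a). For large $N$, the sequence $c_{\max(k,N)}$ satisfies (\ref{eq:nested}) with some $\eps<1$, and this gives (b). Clearly (b) implies (c).

Assume (c), with bound $B$. By (\ref{eq:poisson}), the expansion of any $f\in\HK$ in the basis $\{\phi_{\alpha,0}\}$ converges locally uniformly on $\C^n$. It defines an entire extension of $f$, which is unique because $X$ has interior points. For each $z\in\C^n$ we can thus write
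\[
f(z)=\la f,f_1\ra_K+i\la f,f_2\ra_K,\qquad \|f_1\|_K^2+\|f_2\|_K^2=e^{2\|\operatorname{Im}z\|^2},
\]
where $f_1,f_2\in\HK$ depend only on $z$. Applying the Bessel inequality to $f_1$ and $f_2$, and using (\ref{eq:poisson}), we get
\begin{equation}\label{eq:besseltest}
\sum_{k=0}^\infty p_k(\|z-c_k\|^2)\le B,\qquad z\in\C^n.
\end{equation}

Suppose that (a) fails. We will find points $z$ lying close to many of the spheres $\|z-c_k\|=r_k$, as on the Mach cone of a supersonic source. Choose $s_j\to\infty$ with $\gamma'(s_j)\to v$ and $\|v\|\ge1$. Choose a real $\omega$ with $\cos\omega=-1/\|v\|$, and put
\[
z_j=\gamma(s_j)+s_je^{i\omega}v/\|v\|.
\]
Fix $R>0$. By uniform continuity, $\gamma(s_j+t)=\gamma(s_j)+tv+o(1)$ uniformly for $|t|\le R$. Since
\[
\big\|s_je^{i\omega}v/\|v\|-tv\big\|^2=s_j^2+2s_jt+t^2\|v\|^2,
\]
we have $\|z_j-c_k\|=r_k+o(1)$ uniformly over those $k$ with $|r_k-s_j|\le R$. There are $4Rs_j+O(1)$ such $k$. For each of them $\|z_j-c_k\|^2=k+o(\sqrt k)$, and Stirling's formula gives $p_k(\|z_j-c_k\|^2)=(1+o(1))/(\sqrt{2\pi}\,s_j)$. Hence (\ref{eq:besseltest}) forces $B\ge4R/\sqrt{2\pi}$ for every $R$, a contradiction.
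\end{proof}

\subsection{One Center for Each Function}
Let us start with $n=1$, and put $M_{kl}(c)=\la\phi_{k,c},\phi_{l,0}\ra_K$. This is $\sqrt{l!}$ times the coefficient of $x^l$ in $e^{x^2/2}\phi_{k,c}(x)=e^{-c^2/2}e^{cx}(x-c)^k/\sqrt{k!}$. Thus for $d\ge-k$,
\begin{equation}\label{eq:M}
M_{k,k+d}(c)=e^{-c^2/2}\sqrt{\frac{(k+d)!}{k!}}\sum_{j=\max(0,-d)}^k(-1)^j\binom kj\frac{c^{d+2j}}{(d+j)!}.
\end{equation}
For $d\ge0$ this is the well-known Laguerre expression
\[
M_{k,k+d}(c)=(-1)^dM_{k+d,k}(c)=\sqrt{k!/(k+d)!}\;c^de^{-c^2/2}L_k^{(d)}(c^2).
\]
The inequality $e^{-x/2}|L_k^{(d)}(x)|\le\binom{k+d}{k}$, valid for $x,d\ge0$ \cite[22.14.13]{AS}, then gives
\begin{equation}\label{eq:Mbound}
|M_{k,k+d}(c)|=|M_{k+d,k}(c)|\le\frac{|c|^d}{d!}\sqrt{\frac{(k+d)!}{k!}}.
\end{equation}
Put $t=|c|\sqrt{4k+2}$. Since $k+j\le j(2k+1)$ for $j\ge1$, it follows that
\begin{equation}\label{eq:decay}
|M_{kl}(c)|\le\frac{(t/\sqrt2)^{|k-l|}}{\sqrt{|k-l|!}}.
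\end{equation}

\begin{lemma}\label{lem:row}
If $t\le\log2$, then $M_{kk}(c)\ge1-t^2/4$ and
\[
\sum_{l=0}^\infty|M_{kl}(c)|\le\Theta(t)M_{kk}(c),\qquad\text{where }\ \Theta(t)=1+\frac{t+t^2/4+t^3/10}{1-t^2/4}.
\]
Moreover $\Theta(t)<e^t$ for $0<t\le\log2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:derivative}, $\|\phi_{k,c}-\phi_{k,0}\|_K\le|c|\sqrt{2k+1}$. Hence $M_{kk}=1-\frac12\|\phi_{k,c}-\phi_{k,0}\|_K^2\ge1-t^2/4$.

We next show that $\sum_{l\ne k}|M_{kl}|\le t+t^2/4+t^3/10$, using $t<0.7$. For $k=0$, (\ref{eq:decay}) bounds the sum by $(t/\sqrt2)/(1-t/2)\le t+t^2/4$. Let $k\ge1$. By (\ref{eq:Mbound}), the terms with $|l-k|=1$ and $|l-k|=2$ contribute at most
\[
|c|(\sqrt{k+1}+\sqrt k)\le t\quad\text{and}\quad\frac{c^2}{2}\Big(\sqrt{(k+1)(k+2)}+\sqrt{k(k-1)}\Big)\le\frac{t^2}{4}.
\]
Since $\frac{k+j}{4k+2}\le\frac{j+1}{6}$ for $j\ge1$, and $\frac{k}{4k+2}\le\frac14$, the terms with $|l-k|=d$ contribute at most $\frac{t^d}{d!}\big(\sqrt{(d+1)!/6^d}+2^{-d}\big)$. This equals $11t^3/144$ for $d=3$, and from there on the ratio of consecutive bounds is at most $t/4$. The total for $d\ge3$ is thus at most $t^3/10$.

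Finally, for $0<t<0.7$ we have $\frac{11}{60}t+\frac18t^2+\frac1{24}t^3<\frac14$, and therefore
\[
(e^t-1)\Big(1-\frac{t^2}{4}\Big)\ge t+\frac{t^2}{2}-\frac{t^3}{12}-\frac{t^4}{8}-\frac{t^5}{24}>t+\frac{t^2}{4}+\frac{t^3}{10}.\qedhere
\]
\end{proof}

For the counterexample we need the Local Lemma, see \cite[Corollary 5.1.2]{AlonSpencer}.

\begin{theorem}[Erd\H{o}s--Lov\'asz]\label{thm:LLL}
Consider finitely many events, each of probability at most $p$, and each mutually independent of a set of all but at most $d$ of the others. If $ep(d+1)\le1$, then with positive probability none of them occurs.
\end{theorem}

\begin{lemma}\label{lem:pattern}
For every $m\ge1$ there are an $n$ and a function $\chi:(\Z/2\Z)^n\to\{\pm1,\pm i\}$ with the following property. For every $x$ there is a set $I(x)\subset\{1,\ldots,n\}$ of $m$ elements such that
\begin{equation}\label{eq:pattern}
i^{|S|}\chi(x+\e_S)=-\chi(x)\quad\text{for all }\emptyset\ne S\subset I(x),\qquad\text{where }\e_S=\sum_{j\in S}\e_j.
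\end{equation}
\end{lemma}

\begin{proof}
Let $n=mN$, split the coordinates into $N$ blocks of size $m$, and choose the values of $\chi$ independently and uniformly. Given $\chi(x)$, each block satisfies (\ref{eq:pattern}) with probability $q=4^{1-2^m}$, independently of the other blocks. The event that no block works for $x$ thus has probability $(1-q)^N$. It depends only on the values of $\chi$ on $x+W$, where $W$ is a fixed set of at most $2^mN$ points. So Theorem \ref{thm:LLL} applies with $d=4^mN^2$ once $N$ is large.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:log2}}]
Put $t_{\alpha,j}=|c_{\alpha,j}|\sqrt{4\alpha_j+2}$, so that (\ref{eq:log2}) reads $\sum_jt_{\alpha,j}\le L$. Comparing Taylor coefficients gives
\[
T_{\alpha\beta}:=\la\phi_{\alpha,c_\alpha},\phi_{\beta,0}\ra_K=\prod_{j=1}^nM_{\alpha_j\beta_j}(c_{\alpha,j}).
\]
Our family is a Riesz basis if and only if the matrix $T$ is bounded and invertible on $\ell^2$. As $T$ is real, we may work with complex sequences. In both parts of the proof all $t_{\alpha,j}$ are at most $1$, so that by (\ref{eq:decay}),
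\begin{equation}\label{eq:rho}
|T_{\alpha\beta}|\le\rho(\beta-\alpha),\qquad\rho(y)=\prod_{j=1}^n(|y_j|!)^{-1/2}.
\end{equation}

\emph{The case $L\le\log2$.} By Lemma \ref{lem:row}, the diagonal entries of $T$ lie in $[\frac12,1]$. Dividing each row by its diagonal entry gives a matrix $\mathrm{Id}+G$ with
\[
\sum_\beta|G_{\alpha\beta}|\le\prod_{j=1}^n\Theta(t_{\alpha,j})-1.
\]
The continuous function $\prod_j\Theta(t_j)$ is less than $2$ at every point of the compact simplex $t_j\ge0$, $\sum_j t_j\le\log2$. Hence $\sup_\alpha\sum_\beta|G_{\alpha\beta}|<1$.

We pass from row sums to $\ell^2$ by a standard use of off-diagonal decay (compare \cite{Jaffard}). We have $|G_{\alpha\beta}|\le2\rho(\beta-\alpha)$, and $\sum_{y\in\Z^n}(e^{\eta\|y\|}-1)\rho(y)\to0$ as $\eta\to0$. So there are $\eta>0$ and $q<1$ with
\[
\sup_\alpha\sum_\beta|G_{\alpha\beta}|e^{\eta\|\alpha-\beta\|}\le q.
\]
The left side is a submultiplicative norm of $G$, whence $|(G^k)_{\alpha\beta}|\le q^ke^{-\eta\|\alpha-\beta\|}$. By Young's inequality, $\|G^k\|\le q^k\sum_{y\in\Z^n}e^{-\eta\|y\|}$ on $\ell^2$. The Neumann series for $(\mathrm{Id}+G)^{-1}$ therefore converges, and $T$ is invertible.

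\emph{The case $L>\log2$.} Let $\tau=\arctan(2^{1/m}-1)$. Since $m\tau\to\log2$ as $m\to\infty$, we can fix $m$ with $m\tau\le L$. Take $n$, $\chi$ and $I$ from Lemma \ref{lem:pattern}, and regard $\chi$ and $I$ as periodic functions on $\Z^n$. Define
\[
c_{\alpha,j}=\frac{\tau}{\sqrt{4\alpha_j+2}}\ \text{ if }j\in I(\alpha),\qquad c_{\alpha,j}=0\ \text{ otherwise}.
\]
Then (\ref{eq:log2}) holds. By dominated convergence in (\ref{eq:M}), $M_{k,k+d}(\tau/\sqrt{4k+2})$ tends to the Bessel function $J_d(\tau)$ as $k\to\infty$, for each $d\in\Z$. Consequently, if we shift both indices of $T$ by $(2k,\ldots,2k)$ and let $k\to\infty$, its entries converge to those of the operator
\[
(T_\infty u)(x)=\sum_{y}\Big(\prod_{j\in I(x)}J_{y_j}(\tau)\Big)u(x+y),\qquad x\in\Z^n,
\]
where $y$ runs over the integer vectors supported in $I(x)$. These entries also obey (\ref{eq:rho}).

Take $u(x)=i^{x_1+\cdots+x_n}\chi(x)$. By the Jacobi--Anger expansion, the sum of $i^dJ_d(\tau)$ over even $d$ is $\cos\tau$, and over odd $d$ it is $i\sin\tau$. Hence, by (\ref{eq:pattern}) and the choice of $\tau$,
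\begin{align*}
(T_\infty u)(x)&=i^{x_1+\cdots+x_n}\sum_{S\subset I(x)}(\cos\tau)^{m-|S|}(i\sin\tau)^{|S|}\chi(x+\e_S)\\
&=u(x)\big(2\cos^m\tau-(\cos\tau+\sin\tau)^m\big)=0.
\end{align*}
Let $\Lambda\subset\Z^n$ be a cube and $v=u1_\Lambda$, so that $\|v\|^2=|\Lambda|$. Subtracting $1_\Lambda T_\infty u=0$ from $T_\infty v$ gives
\[
\|T_\infty v\|\le\sum_{y\in\Z^n}\rho(y)\,\|1_\Lambda(\cdot+y)-1_\Lambda\|=o(\|v\|)
\]
as the side of $\Lambda$ tends to infinity. For a fixed $\Lambda$, let $v_k$ be the translate of $v$ by $(2k,\ldots,2k)$. For large $k$ it is supported in $(\N\cup\{0\})^n$, and $\|Tv_k\|\to\|T_\infty v\|$ by (\ref{eq:rho}) and dominated convergence. Thus $T$ is not bounded below, and $\{\phi_{\alpha,c_\alpha}\}$ is not a Riesz basis.
\end{proof}

\end{document}
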